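# A Short Proof of the Limit Theorems for Quantile Regression of Recurrent Event Risk

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma, Peng, Huang and Fu (2018) regress the quantiles of a latent recurrent event risk on covariates, and assert that their estimator is uniformly consistent and converges weakly at the rate $n^{1/2}$. We give two short proofs. The first covers the theorems exactly as printed. It takes a few lines, because the printed conditions contradict each other. The second makes no use of the contradiction. It integrates over the latent rank instead of the latent risk, so that the estimating function becomes smooth and one Taylor expansion yields the stated limit. This proof drops every condition on the latent density, makes explicit two assumptions left tacit in the original argument, and also covers submodels in which its hypotheses hold. Some restriction of the model is unavoidable: without one, no estimator attains the rate $n^{1/2}$ at a generic coefficient function.

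## 1. Introduction

Patients with the same chronic disease can differ greatly in how often they relapse. Multiplicative intensity models attribute these differences to covariates (Andersen and Gill, 1982) and to a latent frailty (Wang et al., 2001, among others). Ma et al. (2018), hereafter MPHF, merge the two into one latent risk, whose logarithm follows a linear quantile regression (Koenker and Bassett, 1978). Adapting Wei and Carroll (2009), they average the quantile score over the conditional law of the risk given the data. Their main result is the weak convergence of the resulting estimator. Our comments concern the 2018 preprint. We have not examined the journal version (Ma et al., 2021), and we know of no other proof.

The proof in MPHF works with the density of the risk, which is the reciprocal of a derivative of the unknown quantile curve. It needs five lemmas. These include two density approximations, a chaining argument over a space of growing dimension, and a stochastic equicontinuity bound.

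Our basic step is to change the variable of integration from the risk to its rank. This removes both the density and the discontinuity of the score. What remains is the distribution function of an exponentially tilted uniform law, whose derivatives are covariances. The four lemmas just mentioned are then replaced by one calculus inequality.

The rank representation is not new. Hausman et al. (2021) use it for the likelihood of a quantile regression with a mismeasured response, and Su (2026) extends their method. Both treat the problem as ill-posed. Arellano and Bonhomme (2016) study conditionally averaged quantile scores with a fixed number of knots. Our final step is the classical argument for smooth estimating equations (van der Vaart, 1998, Section 5.6). The contribution here is to show that this argument applies to the equation of MPHF, however many knots are used.

Section 2 recalls the model. Section 3 rewrites the estimating equation and states the theorems. Section 4 examines when the conditions can hold, and Section 5 contains closing remarks. The direct proof is in Appendix B.

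## 2. The Model

Let $N^*(t)$ count the events up to time $t$. Let $C\le\nu^*$ be the censoring time, and let $X\in\mathcal X\subset\mathbb R^p$ be a covariate vector with first entry 1. We observe $n$ independent copies of $(N,C,X)$, where $N(t)=N^*(t\wedge C)$. Put $m=N(C)$ and $Z=(m,C,X)$.

Given $(\gamma,C,X)$, the process $N^*$ is Poisson with mean $\gamma\mu_0(t)$, where $\mu_0$ is continuous and $\mu_0(\nu^*)=1$. Given $X$, the latent risk $\gamma$ is independent of $C$ and has $\tau$th quantile $\exp\{X^\top\beta_0(\tau)\}$. We may therefore write
$$
\gamma=\exp\{X^\top\beta_0(U)\},\qquad U\sim\text{Unif}(0,1)\ \text{ independent of }(C,X). \tag{2.1}
$$

Throughout, $\mathbb P_n$ is the sample average, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the supremum norm. We write $\mathcal D=C([0,1],\mathbb R^p)$, $I_\tau=I(U\le\tau)$ and $e_1=(1,0,\dots,0)^\top$. The letter $c$ denotes a generic constant. Outer probability is understood where needed.

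## 3. Estimation and Inference

### 3.1 Estimating equation

The estimating function of MPHF is
$$
S_n(\beta,\mu,\tau)=\mathbb P_n\,X\int\big[\tau-I\{\log z<X^\top\beta(\tau)\}\big]\,f(z\mid Z;\beta,\mu)\,dz .
$$
Here $f(z\mid Z;\beta,\mu)\propto z^me^{-z\mu(C)}g(z\mid X;\beta)$, and $g$ is the density with quantile function $\exp(X^\top\beta)$.

For an integer $m\ge0$, a number $a\in[0,1]$ and a continuous function $y$ on $[0,1]$, define
$$
\pi(u;m,a,y)=\frac{\exp\{my(u)-ae^{y(u)}\}}{\int_0^1\exp\{my(v)-ae^{y(v)}\}\,dv},\qquad F(\tau;m,a,y)=\int_0^\tau\pi(u;m,a,y)\,du .
$$
Substitute $z=\exp\{X^\top\beta(u)\}$. Then $g\,dz$ becomes $du$ and the indicator becomes $I(u<\tau)$, so
$$
S_n(\beta,\mu,\tau)=\mathbb P_n\,X\big\{\tau-F(\tau;m,\mu(C),X^\top\beta)\big\}. \tag{3.1}
$$
In the same way, the population functional of MPHF is
$$
\upsilon(\beta)(\tau)=E\{XF(\tau;m,\mu_0(C),X^\top\beta)\}.
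$$
MPHF treat $\upsilon$ as a map on all of $\mathcal D$. For curves that have no density $g$, we take the last two displays as definitions. At $(\beta_0,\mu_0)$, the functions $\pi$ and $F$ are the density and distribution function of $U$ given $Z$. We denote them by $\pi_0$ and $F_0$.

The baseline is estimated by $\hat\mu=\exp\hat H$, where
$$
\hat H(t)=-\int_t^{\nu^*}\frac{d\,\mathbb P_nN(s)}{\mathbb P_nR(s)},\qquad R(s)=I(C\ge s)N(s).
$$
Note that $0\le\hat\mu\le1$.

### 3.2 Estimation on a grid

The estimator $\hat\beta$ of MPHF is piecewise linear with knots $\tau_1<\dots<\tau_K$. As in their appendix, it is extended by constants outside $[\tau_1,\tau_K]$. The mesh is $\|\mathcal S_K\|=\max_k(\tau_{k+1}-\tau_k)$. Their proofs take $\hat\beta$ to solve the equation in the sense that $\max_k|S_n(\hat\beta,\hat\mu,\tau_k)|$ is negligible. We require it to be $o_p(1)$ for consistency and $o_p(n^{-1/2})$ for weak convergence.

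Suppose that $\mathcal X$ is compact and that $|x^\top\beta(u)|\le B$ for $\beta_0$ and all candidate curves. Then
$$
\pi\le W:=\exp(2Bm+e^B).
$$
Since $m$ is conditionally Poisson with bounded mean, $W$ has moments of all orders.

By (3.1), $S_n(\hat\beta,\hat\mu,\cdot)$ is Lipschitz with constant $\mathbb P_n|X|W=O_p(1)$. It is also affine on $[0,\tau_1]$ and on $[\tau_K,1]$, and it vanishes at 0 and 1. Hence
$$
\|S_n(\hat\beta,\hat\mu,\cdot)\|\le\max_k|S_n(\hat\beta,\hat\mu,\tau_k)|+O_p(\|\mathcal S_K\|). \tag{3.2}
$$
The grid plays no further role in the proof. For computation, MPHF also replace $g$ by a histogram. Appendix A bounds the effect of that change.

### 3.3 Large sample properties

Put $h_x(\tau)=\exp\{-x^\top\beta_0(\tau)\}/x^\top\beta_0'(\tau)$. The conditions printed in MPHF are as follows.

- **C1.** (a) $\gamma$ is bounded. (b) $\mathcal X$ is compact. (c) The Poisson probabilities of $m$ given $(\gamma,C)$ are bounded away from zero. (d) For spline curves, $g$ is continuous and bounded away from zero and infinity.
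- **C2.** $\beta_0$ is Lipschitz on $(0,1)$.
- **C3.** $\upsilon$ has a Fréchet derivative $\dot\upsilon$ at $\beta_0$, which is injective on $\mathcal D$ and has a continuous inverse.
- **C4.** For each $x\in\mathcal X$, $h_x$ is finite, has a bounded derivative, and tends to zero at 0 and 1.

Assume C1–C4, and let $K\to\infty$ at most polynomially in $n$. Their Theorem 1 asserts that $\hat\beta$ is uniformly consistent on $[\tau_1,\tau_K]$ if $\|\mathcal S_K\|\to0$. Their Theorem 2 asserts that $n^{1/2}(\hat\beta-\beta_0)$ converges weakly to $\dot\upsilon^{-1}G$ if $n^{1/2}\|\mathcal S_K\|\to0$, where $G$ is the Gaussian process of Theorem 2 below.

**Proposition 1.** *No model satisfies C1–C4. Hence Theorems 1 and 2 of MPHF hold as printed, vacuously.*

*Proof.* Fix $x\in\mathcal X$. By C2, both $\beta_0$ and $\beta_0'$ are bounded. So $1/h_x=e^{x^\top\beta_0}\,x^\top\beta_0'$ is bounded, and $h_x$ cannot tend to zero as C4 requires. ∎

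This is a complete proof, but it says nothing about the estimator. We therefore derive the same conclusions directly.

To include submodels, let $T\subset[0,1]$ be the closed set of levels at which the equation is imposed, and let $\|\cdot\|_T$ be the supremum over $T$. Let $\mathcal H$ be a closed linear subspace of $\mathcal D$. The setting of MPHF is $T=[0,1]$ and $\mathcal H=\mathcal D$. We use the following conditions.

- **A1.** $\mathcal X$ is compact, $\beta_0\in\mathcal D$, and $C\ge c_0$ for a constant $c_0$ with $\mu_0(c_0)>0$. Moreover, $\Pr(C=\nu^*)>0$.
- **A2.** $\beta_0$ and $\hat\beta$ lie in a fixed bounded set $\Theta\subset\beta_0+\mathcal H$. For sequences in $\Theta$, $\|\upsilon(\beta_j)-\upsilon(\beta_0)\|_T\to0$ implies $\|\beta_j-\beta_0\|\to0$.
- **A3.** For some $\kappa>0$, $\|\dot\upsilon h\|_T\ge\kappa\|h\|$ for all $h\in\mathcal H$.

Differentiability need not be assumed. Under A1, Lemma 2 in Appendix B gives
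$$
\|\upsilon(\beta_0+h)-\upsilon(\beta_0)-\dot\upsilon h\|\le c\|h\|^2\qquad(\|h\|\le1), \tag{3.3}
$$
where
$$
\dot\upsilon h(\tau)=E\,D_\tau h,\qquad D_\tau h=X\,\mathrm{Cov}\big[I_\tau,\ \{m-\mu_0(C)\gamma\}X^\top h(U)\ \big|\ Z\big].
$$

In the setting of MPHF, A3 follows from C3. The first sentence of A1 follows from C1(a)–(c) and C2, on taking $m=1$ in C1(c). Two assumptions are absent from the printed list, although the original proof relies on both.

1. *Positivity of $\Pr(C=\nu^*)$.* The proof of their Lemma 1 takes $1/ER(s)$ to be bounded, which requires this.
2. *Condition A2.* The proof of their Lemma 3 confines $\hat\beta$ to a ball around $\beta_0$. The proof of their Theorem 1 then identifies $\beta_0$ through the derivative at $\beta_0$, a step justified only on a small ball. By (3.3) and A3, the implication in A2 holds on every sufficiently small ball, so A2 includes that case.

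We do not use C1(d), C4, any bound on $K$, or the boundedness of $m$ invoked in MPHF.

To describe the limit, let $H_0=\log\mu_0$, $r=ER$ and $dM=dN-R\,dH_0$. From now on, functions of time are restricted to $[c_0,\nu^*]$. Define
$$
\varphi(t)=-\int_t^{\nu^*}\frac{dM}{r},\qquad b(\tau)=X\,\mathrm{Cov}(I_\tau,\gamma\mid Z).
$$
For a nonrandom function $v$, let $\Gamma v(\tau)=E\{b(\tau)v(C)\}$. Applying this operator path by path, set
$$
\eta=\eta_1+\eta_2,\qquad \eta_1(\tau)=X\{\tau-F_0(\tau)\},\qquad \eta_2=\Gamma(\mu_0\varphi).
$$
These are the $\eta_{1i}$ and $\eta_{2i}$ of MPHF in rank form, with their factor $\varphi_i(C)\mu_0(C)$ read as lying inside the expectation.

**Theorem 1.** *Under A1 and A2, if $\|S_n(\hat\beta,\hat\mu,\cdot)\|_T=o_p(1)$, then $\|\hat\beta-\beta_0\|\to0$ in probability.*

**Theorem 2.** *Under A1–A3, if $\|S_n(\hat\beta,\hat\mu,\cdot)\|_T=o_p(n^{-1/2})$, then $n^{1/2}(\hat\beta-\beta_0)$ converges weakly in $\mathcal D$ to $\dot\upsilon^{-1}G$. Here $G$ is a tight centered Gaussian process on $T$ with covariance $E\{\eta(s)\eta(t)^\top\}$, and $\dot\upsilon^{-1}$ is the inverse of $\dot\upsilon:\mathcal H\to C(T,\mathbb R^p)$ on its range.*

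By (3.2), the grid estimator meets the residual condition of Theorem 1 when $\|\mathcal S_K\|\to0$, and that of Theorem 2 when $n^{1/2}\|\mathcal S_K\|\to0$. These are the original mesh conditions.

## 4. Examples and Limitations

This section is not used in the proofs of Theorems 1–2.

### 4.1 A model that satisfies the conditions

Assume A1, and let $E(XX^\top)$ be nonsingular. Take $\beta(u)=\theta+\alpha(u)e_1$, where $\alpha\in C[0,1]$ is known and strictly increasing. Let $\theta$ range over a compact set with $\theta_0$ in its interior. This is a frailty model whose frailty law is known up to scale. Let $\mathcal H$ consist of the constant functions, and let $T=\{\tau\}$ with $0<\tau<1$.

By Lemma 2, the Jacobian of $\theta\mapsto\upsilon(\beta)(\tau)$ at any $\theta$ is
$$
-E\big[XX^\top\mu_0(C)\,\mathrm{Cov}_\pi\{I_\tau,e^{X^\top\beta(U)}\}\big],
$$
where $U$ has density $\pi(\cdot\,;m,\mu_0(C),X^\top\beta)$ inside the covariance. The covariance is strictly negative, so the matrix is positive definite. This gives A3. It also makes the map one-to-one, and compactness then gives A2.

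By expansion (B.2) below, $S_n$ is $o_p(n^{-1/2})$ at $\theta_0+\dot\upsilon^{-1}\mathbb P_n\eta(\tau)$. Both theorems therefore apply to any minimizer of $|S_n(\beta,\hat\mu,\tau)|$ over $\theta$.

### 4.2 The unrestricted model

Deleting C4 would not repair the printed conditions. Under A1, formula (B.1) below gives $\|\dot\upsilon h\|\le c\int_0^1|h|$. Narrow bumps of height one then show that C3 fails, and so does A3 with $\mathcal H=\mathcal D$. The obstacle lies in the model itself, as the next result shows.

Let $\mathcal X$ be compact. Suppose that $\beta_0$ is continuously differentiable on some $[u_1,u_2]\subset(0,1)$, and that $x^\top\beta_0'\ge\sigma>0$ there for all $x\in\mathcal X$. We allow $\beta_0$ to be unbounded near 0 and 1, as in the simulations of MPHF. Let $\mathcal V$ be the set of real $C^\infty$ functions $v$ that vanish off $[u_1,u_2]$ and satisfy $\|v'\|<\sigma$, with the $C^\infty$ topology. Each $\beta_0+ve_1$ is a valid coefficient function.

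**Proposition 2.** *Fix $\tau_*\in(u_1,u_2)$ and any real-valued estimators $Y_n$. The set of $v\in\mathcal V$ for which $n^{1/2}\{Y_n-v(\tau_*)\}=O_p(1)$ under $\beta_0+ve_1$ is meagre. In particular, its complement is dense in $\mathcal V$.*

The proof is in Appendix C. The result is in line with the logarithmic minimax rates known for Poisson mixing densities (Roueff and Rydén, 2005).

## 5. Discussion

On the rank scale, the estimating function of MPHF is smooth in both unknown functions. Its limit theory then needs only a baseline expansion and Taylor's formula.

The same representation shows the limits of the result. The printed theorems are true but empty. The direct proof has content for submodels such as that of Section 4.1. We do not obtain a nonvacuous $n^{1/2}$ limit for the unrestricted model, and Proposition 2 excludes one under any conditions that are stable under small smooth perturbations of the intercept. Inference in that model calls for slower rates or for further structure.

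## Appendices

### Appendix A: The histogram version of the equation

Let $\beta$ be a grid curve as in Section 3.2, with $q=\exp(X^\top\beta)$ strictly increasing along the knots. Put $\delta=\max(\|\mathcal S_K\|,\tau_1,1-\tau_K)$. Let $\tilde q$ be the polygon through $(0,0)$ and the points $(\tau_k,q(\tau_k))$.

The histogram of MPHF is the image of Lebesgue measure on $(0,\tau_K]$ under $\tilde q$. At the knots, using it amounts to replacing the weight $w=q^me^{-aq}$ in the definition of $F$ by $\tilde w=\tilde q^me^{-a\tilde q}I(u\le\tau_K)$. Call the result $\tilde F$.

On each cell up to $\tau_K$, both $q$ and $\tilde q$ lie between the values of $\tilde q$ at the endpoints. The unimodal function $z^me^{-az}$ has total variation at most $2e^{Bm}$ on $[0,e^B]$. Summing over these cells and adding $[\tau_K,1]$ gives $\int|\tilde w-w|\le3\delta e^{Bm}$. Therefore
$$
|\tilde F-F|\le\frac{2\int|\tilde w-w|}{\int w}\le6\delta W .
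$$
The two estimating functions thus differ by $O_p(\delta)$, uniformly. Theorem 1 covers the histogram version when $\delta\to0$, and Theorem 2 covers it when $n^{1/2}\delta\to0$.

### Appendix B: Proofs of Theorems 1–2

We use two textbook facts about a family $\{f_t\}$ of functions of one observation (van der Vaart, 1998).

**(F1)** Suppose that $f_t$ is continuous in $t$ on a compact metric space and has an integrable envelope. Then $\sup_t|(\mathbb P_n-E)f_t|=o_p(1)$ (Example 19.8).

**(F2)** Suppose that $t$ ranges over a compact interval and the envelope is square integrable. Suppose also that $f_t$ is either monotone in $t$, or Lipschitz in $t$ with a square integrable constant. Then $n^{1/2}(\mathbb P_n-E)f_t$ converges weakly, in the supremum norm, to a tight Gaussian process. The same holds for sums and differences of such families. (See Example 19.7 for the Lipschitz case. A monotone family has nested subgraphs, so Theorem 19.14 and Lemma 19.15 apply.)

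We also need an elementary remark.

**(F3)** Let $L_n$ be random linear maps on a Banach space, with $\|L_n\|=O_p(1)$ and $\|L_nv\|=o_p(1)$ for each fixed $v$. If $V_n$ converges weakly to a tight limit, then $\|L_nV_n\|=o_p(1)$.

Indeed, fix $\epsilon>0$. By tightness, for large $n$ and with probability as close to one as desired, $V_n$ lies within $\epsilon$ of a fixed finite set $\{v_j\}$. On that event, $\|L_nV_n\|\le\max_j\|L_nv_j\|+\epsilon\|L_n\|$. We apply (F3) on the space of bounded Borel functions on $[c_0,\nu^*]$.

**Lemma 1.** *Under A1, $n^{1/2}(\hat\mu-\mu_0)=n^{1/2}\mu_0\mathbb P_n\varphi+o_p(1)$ uniformly on $[c_0,\nu^*]$, and this process converges weakly to a tight limit.*

*Proof of Lemma 1.* The function $r(s)=\mu_0(s)E\{\gamma I(C\ge s)\}$ is bounded away from zero by A1. Also $E\,dN=E\{\gamma I(C\ge s)\}\,d\mu_0=r\,dH_0$, so $E\,dM=0$.

For a bounded Borel function $v$, the process $\int_t^{\nu^*}v\,dM$ is thus centered. It is a difference of two monotone processes bounded by $c\|v\|m$. Put
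$$
L_nv(t)=\int_t^{\nu^*}v\,d\,\mathbb P_nM .
$$
Then $\|L_n\|=O_p(1)$, and $n^{1/2}L_nv$ converges weakly to a tight limit by (F2). Taking $v=-1/r$ shows that $n^{1/2}\mathbb P_n\varphi$ does so.

The process $R(s)=N(s)-mI(C<s)$ is also a difference of monotone processes bounded by $m$. By (F2) and Slutsky's lemma, $V_n=n^{1/2}(1/r-1/\mathbb P_nR)$ is well defined with probability tending to one and has a tight weak limit. Since $H_0(\nu^*)=0$, we have $\hat H-H_0=-L_n(1/\mathbb P_nR)$. Hence, by (F3),
$$
n^{1/2}(\hat H-H_0-\mathbb P_n\varphi)=L_nV_n=o_p(1).
$$
Exponentiating completes the proof. ∎

**Lemma 2.** *Let $a,a+d\in[0,1]$ and $\|y\|,\|y+k\|\le B$, and put $\Delta=|d|+\|k\|$. The increment*
$$
F(\tau;m,a+d,y+k)-F(\tau;m,a,y)
$$
*is at most $c(1+m)\Delta$ in absolute value. It differs from*
$$
\mathrm{Cov}_\pi\{I_\tau,\ (m-ae^y)k-de^y\}
$$
*by at most $c(1+m)^2\Delta^2$. Here $y$ and $k$ are evaluated at $U\sim\pi(\cdot\,;m,a,y)$, and $c$ depends only on $B$.*

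*Proof of Lemma 2.* For $t\in[0,1]$ let $\ell_t=m(y+tk)-(a+td)e^{y+tk}$. Its derivatives in $t$ satisfy $|\dot\ell_t|\le(m+e^B)\Delta$ and $|\ddot\ell_t|\le e^B\Delta^2$. Let $E_t$ and $\mathrm{Cov}_t$ refer to the density proportional to $e^{\ell_t}$, and put $\Phi(t)=E_tI_\tau$. The increment is $\Phi(1)-\Phi(0)$. Differentiating under the integral gives
$$
\Phi'(t)=\mathrm{Cov}_t(I_\tau,\dot\ell_t),\qquad \Phi''(t)=\mathrm{Cov}_t\{I_\tau,\ \ddot\ell_t+(\dot\ell_t-E_t\dot\ell_t)^2\}.
$$
Since $|\mathrm{Cov}_t(I_\tau,V)|\le\|V\|$ for any bounded $V$, Taylor's formula gives both claims. ∎

*Proof of Theorem 1.* Consider the functions
$$
(m,a,x)\mapsto x\{\tau-F(\tau;m,a,x^\top\beta)\},\qquad\beta\in\Theta,\ \tau\in[0,1],
$$
on $\{0,1,\dots\}\times[0,1]\times\mathcal X$. They are uniformly bounded, and they are equicontinuous by Lemma 2. By the Arzelà–Ascoli theorem, their closure under locally uniform convergence is a compact metric space. Apply (F1) to the observations $(m,\mu_0(C),X)$, with this closure as its own index set.

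By Lemmas 1 and 2, replacing $\mu_0$ by $\hat\mu$ changes $S_n$ by at most $c\,\mathbb P_n(1+m)\,\|\hat\mu-\mu_0\|=o_p(1)$. Since $\upsilon(\beta_0)(\tau)=E(XI_\tau)=\tau EX$, we obtain
$$
\sup_{\beta\in\Theta}\|S_n(\beta,\hat\mu,\cdot)+\upsilon(\beta)-\upsilon(\beta_0)\|=o_p(1).
$$
Thus $\|\upsilon(\hat\beta)-\upsilon(\beta_0)\|_T=o_p(1)$, and A2 gives the result. ∎

*Proof of Theorem 2.* Let $h$ be any random element of $\mathcal D$ with $\|h\|=o_p(1)$, and let $d=\hat\mu-\mu_0$. By (3.1) and Lemmas 1 and 2, uniformly in $\tau$,
$$
S_n(\beta_0+h,\hat\mu,\tau)=\mathbb P_n\eta_1(\tau)-\mathbb P_nD_\tau h+\mathbb P_n\{b(\tau)d(C)\}+O_p(\|h\|^2+n^{-1}).
$$
We replace the second and third averages by expectations.

For the second, put $J(u)=XX^\top\{m-\mu_0(C)e^{X^\top\beta_0(u)}\}\pi_0(u)$, so that
$$
D_\tau h=\int_0^\tau J(u)h(u)\,du-\int_0^1F_0(\tau)J(u)h(u)\,du. \tag{B.1}
$$
Both $J(u)$ and $F_0(\tau)J(u)$ are continuous in $(\tau,u)$ and bounded by $c(1+m)W$. By (F1), $\mathbb P_nD_\tau h=\dot\upsilon h(\tau)+o_p(\|h\|)$ uniformly in $\tau$.

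For the third, $b(\tau)$ is bounded and is Lipschitz in $\tau$ with constant $cW$. The maps $v\mapsto(\mathbb P_n-E)\{b(\cdot)v(C)\}$ therefore have bounded norms, and by (F1) they tend to zero at each fixed $v$. By (F3) and Lemma 1,
$$
\mathbb P_n\{b(\cdot)d(C)\}=\Gamma d+o_p(n^{-1/2})=\mathbb P_n\eta_2+o_p(n^{-1/2}).
$$
Altogether, in the supremum norm,
$$
S_n(\beta_0+h,\hat\mu,\cdot)=\mathbb P_n\eta-\dot\upsilon h+o_p(n^{-1/2}+\|h\|). \tag{B.2}
$$

The process $\eta$ is centered, vanishes at 0, and is Lipschitz with constant $c(W+m)$. By (F2), $n^{1/2}\mathbb P_n\eta$ converges weakly to $G$.

By Theorem 1 we may take $h=\hat\beta-\beta_0\in\mathcal H$ in (B.2). Condition A3 then gives
$$
\kappa\|h\|\le O_p(n^{-1/2})+o_p(\|h\|),
$$
so $\|h\|=O_p(n^{-1/2})$. Using (B.2) again, $\dot\upsilon(n^{1/2}h)=n^{1/2}\mathbb P_n\eta+o_p(1)$ on $T$, and this converges weakly to $G$. By A3 the range $\dot\upsilon\mathcal H$ is closed, so it contains $G$ almost surely, and $\dot\upsilon^{-1}$ is continuous on it. The continuous mapping theorem completes the proof. ∎

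### Appendix C: Proof of Proposition 2

We combine Le Cam's two-point method (Tsybakov, 2009, Chapter 2) with Baire's theorem. For earlier category arguments in estimation, see Putter and van Zwet (1996).

Let $P_{n,v}$ be the law of the sample under $\beta_0+ve_1$, and let $v,v+k\in\mathcal V$. Revealing the ranks in (2.1) and the uncensored processes on $[0,\nu^*]$ can only increase the Kullback–Leibler divergence. After they are revealed, the divergence is
$$
nE_v\big[\gamma\{e^{k(U)}-1-k(U)\}\big]\le cn\int k^2,
$$
because $\gamma$ and $k(U)$ are uniformly bounded when $U\in[u_1,u_2]$. By Pinsker's inequality, there is a constant $c_1$ with
$$
\sup_A|P_{n,v}(A)-P_{n,v+k}(A)|\le c_1n^{1/2}\|k\|_{L_2}. \tag{C.1}
$$

For $j=1,2,\dots$, define
$$
\mathcal V_j=\big\{v\in\mathcal V:\ P_{n,v}\big(n^{1/2}|Y_n-v(\tau_*)|>j\big)\le1/3\ \text{ for all }n\big\}.
$$
Every $v$ at which the rate $n^{1/2}$ is attained lies in some $\mathcal V_j$. Each $\mathcal V_j$ is closed in $\mathcal V$, by (C.1) and Fatou's lemma.

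Now let $v\in\mathcal V_j$. Choose a smooth bump $k$ supported in $[u_1,u_2]$, with $k(\tau_*)=3j$ and $c_1\|k\|_{L_2}<1/3$. Then $v_n=v+n^{-1/2}k$ lies in $\mathcal V$ for large $n$ and tends to $v$.

The event $\{n^{1/2}|Y_n-v(\tau_*)|\le j\}$ has probability at least $2/3$ under $P_{n,v}$. By (C.1), it has probability greater than $1/3$ under $P_{n,v_n}$. On this event $n^{1/2}|Y_n-v_n(\tau_*)|\ge2j$, so $v_n\notin\mathcal V_j$.

Thus each $\mathcal V_j$ is nowhere dense, and their union is meagre. Since $\mathcal V$ is open in a Fréchet space, the complement of the union is dense by Baire's theorem. ∎
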